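# Exact Feasibility in Constrained Markov Decision Processes with Two Discount Factors Is EXPTIME-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

A constrained POMDP with finitely many reachable beliefs can be solved exactly by linear programming when all objectives share one discount factor below one. It has been suggested that the method extends to objectives with different discount factors, such as a discounted cost and the probability of ever failing. We show that no polynomial-time extension exists, even under full observability. For any two distinct fixed rational discount factors in $(0,1]$, it is EXPTIME-hard to decide whether some policy satisfies a given list of constraints exactly. Policies may be randomized and history-dependent, and the number of constraints is part of the input. As a step in the proof, we show that comparing the value of an MDP with a threshold is EXPTIME-complete when the horizon is written in binary. We also show that one discounted reward and one chance constraint give a PSPACE-complete approximation problem when the discount factor and the tolerance are written in binary.

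## 1 Introduction

The objectives of a planning problem often concern different time scales. A robot may prefer early rewards to late ones, while its designer bounds the probability that it ever crashes. The first objective is discounted and the second is not.

Poupart et al. (2015) solve constrained partially observable Markov decision processes (CPOMDPs) with a linear program over a finite set of beliefs. The program is exact when this set contains every reachable belief. They remark that their algorithms also accommodate a separate discount factor for each objective, and they propose undiscounted costs as a way to bound the probability of failure. These claims raise a basic question. Once the beliefs are listed, can constraints with different discount factors be handled exactly by a small linear program, or by any efficient method?

We prove that they cannot. For every fixed pair of rational discount factors $0<\gamma<\beta\le1$, exact feasibility is EXPTIME-hard, even if the state is observed (Thm. 2). For $\beta=1$, the undiscounted constraints can be taken to be bounds on failure probabilities. Since P differs from EXPTIME, the conclusion needs no complexity assumption. It applies to the factors $0.95$ and $1$ as well as to $0.95$ and $0.96$.

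The proof has two parts. We first show that the threshold problem for finite-horizon MDPs with a binary horizon is EXPTIME-complete (Thm. 1), which Balaji et al. (2019) left open. We then show that two fixed discount factors and $O(m)$ constraints can force a policy to stop at time exactly $2^m$.

Thm. 2 concerns exact constraints whose number grows with the input. We complement it with a result for a single chance constraint that may be slightly violated. This problem is PSPACE-complete when the discount factor and the tolerance are part of the input (Thm. 3).

## 2 Background

An MDP has a finite set of states $S$, an initial state $s_0$, finitely many actions in each state, and transition probabilities $\Pr(s'|s,a)$. All numbers are rational and written in binary. A policy $\pi$ may randomize and may depend on the whole history. A constraint has the form

$$E\Big[\sum_{t\ge0}\gamma_k^t\,C_k(s_t,a_t)\,\Big|\,\pi\Big]\le c_k \tag{1}$$

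with costs $C_k\ge0$ and discount factor $\gamma_k\in(0,1]$. A *chance constraint* is an upper bound on the probability of reaching a given set of absorbing failure states. It is the special case of (1) with $\gamma_k=1$ in which the cost is the probability of entering that set from outside at the current step. The *feasibility problem* asks whether some policy satisfies all constraints in a given list.

An MDP is a POMDP whose observations name the state. Its reachable beliefs are corner beliefs, so they are listed in the input and need no interpolation. Our lower bounds therefore apply to the simplest CPOMDPs.

With one discount factor below one, feasibility is a linear program in the occupancy frequencies (Altman 1999). With two factors there are two sets of frequencies, and both must arise from the same policy. If the factors are fixed and below one, and costs lie in $[0,1]$, then truncation after $O(\log(1/\epsilon))$ steps gives a time-indexed linear program with error $\epsilon$ in each constraint. The question is whether this error can be removed efficiently.

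We also use finite-horizon MDPs with a terminal reward $g:S\to[-1,1]$. Their optimal values with $t$ steps to go are

$$V_0=g,\qquad V_{t+1}(s)=\max_a\sum_{s'}\Pr(s'|s,a)\,V_t(s'). \tag{2}$$

The *threshold problem* asks whether $V_T(s_0)\ge0$, where $T=2^m$ is written in binary. This is a special case of the usual problem with accumulated rewards, because the rewards $E[g(s')|s,a]-g(s)$ telescope in expectation. All our reductions are polynomial-time many-one reductions.

## 3 Scheduled Value Iteration

Eq. 2 applies the same operator at every step. We first show that it can imitate a sequence of different operators. The following gadget tests a property of the remaining time.

**Lemma 1.** *Given $T$ and Boolean circuits for predicates $P_1,\dots,P_J$ on $\{0,\dots,T\}$, one can construct in polynomial time a polynomially bounded integer $d$ and an MDP with terminal rewards in $[-1,0]$ and states $\mathrm{check}_1,\dots,\mathrm{check}_J$ such that, for $0\le t\le T$,*

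$$V_t(\mathrm{check}_j)=0\ \text{ if }P_j(t)\text{ holds},\qquad V_t(\mathrm{check}_j)\le-2^{-d}\ \text{ otherwise}.$$

*Proof.* Take the first $\lceil\log_2(T+1)\rceil$ primes. By the Chinese remainder theorem, $t$ can be recovered in polynomial time from its residues modulo these primes. Hence the predicates have polynomial-size circuits whose inputs are the statements "$t\equiv r \pmod p$". Push all negations to the inputs, and replace each negated input by the disjunction of the other residues. After padding, we have a layered circuit of binary AND and OR gates with all outputs on one layer $d$.

Create a state $(p,r)$ for each prime $p$ and residue $r$. It moves deterministically to $(p,r-1)$. Create a state for each gate as well. An OR gate chooses which of its two inputs to move to, and an AND gate moves to each with probability $1/2$. The input "$t\equiv r\pmod p$" is represented by the state $(p,r-d)$.

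For every integer $t$, including negative ones, let $U_t(p,r)$ be $0$ if $t\equiv r\pmod p$ and $-1$ otherwise. At an OR gate let $U_t$ be the maximum of $U_{t-1}$ over its inputs, and at an AND gate the average. Then $U$ satisfies the recursion in (2). The vector $U_0$ is computable in polynomial time, and the choice $g=U_0$ gives $V_t=U_t$ for all $t\ge0$.

To evaluate $U_t$ at an output, we start from the values $U_{t-d}(p,r-d)$, which vanish exactly when $t\equiv r\pmod p$. By induction, the value $U_{t-d+i}$ of a gate on layer $i$ is $0$ if the gate is true at $t$, and at most $-2^{-i}$ otherwise. □

A *convex step* is a map $\Phi:\mathbb R^n\to\mathbb R^n$ in which each coordinate is the maximum of an explicit list of rational affine functions

$$\ell(x)=a_0+\sum_{h=1}^n a_h\,x(h),\qquad a_1,\dots,a_n\ge0. \tag{3}$$

The constant $a_0$ may have either sign. A *program* consists of convex steps $\Phi_1,\dots,\Phi_J$, a length $T=2^m$, and a Boolean circuit that computes a schedule $t\mapsto j(t)$. It generates the vectors $x_0=0$ and $x_{t+1}=\Phi_{j(t)}(x_t)$.

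**Lemma 2.** *From a program one can construct in polynomial time an instance of the threshold problem in which $V_T(s_0)$ is a positive multiple of $x_T(1)$.*

*Proof.* Apply Lemma 1 to the predicates "$j(t)=j$". Let $L\ge1$ be an integer that bounds $|a_0|+\sum_ha_h$ for every listed function, and put $\kappa_t=2^{-d-2}(2L)^{-t}$.

Add an absorbing state $\bot$ with terminal reward $0$. Add two states $+$ and $-$ with terminal rewards $\pm\kappa_0$. Each stays in place with probability $1/(2L)$ and otherwise moves to $\bot$, so $V_t(\pm)=\pm\kappa_t$.

Finally, add states $1,\dots,n$ with terminal reward $0$. State $i$ has one action for each pair $(j,\ell)$ such that $\ell$ is listed in coordinate $i$ of $\Phi_j$. This action moves

- to $\mathrm{check}_j$ with probability $1/2$,
- to state $h$ with probability $a_h/(2L)$,
- to $+$ or $-$, according to the sign of $a_0$, with probability $|a_0|/(2L)$,
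- to $\bot$ with the remaining probability.

We show by induction that $V_t(i)=\kappa_tx_t(i)$ and $|V_t(i)|\le\kappa_0$. Both hold for $t=0$. With $t+1$ steps to go, the action $(j,\ell)$ is worth

$$\tfrac12V_t(\mathrm{check}_j)+\kappa_{t+1}\,\ell(x_t).$$

The second term has absolute value at most $\kappa_0/2$. The first is $0$ if $j=j(t)$ and at most $-2\kappa_0$ otherwise. The best action therefore has $j=j(t)$, and maximizing over $\ell$ gives $\kappa_{t+1}x_{t+1}(i)$. Take $s_0=1$. □

## 4 Finite-Horizon Thresholds

Convex steps cannot subtract one coordinate from another. To compute with signed registers $z_1,\dots,z_N$, we store each of them in two coordinates

$$x_i^+=o+z_i,\qquad x_i^-=o-z_i, \tag{4}$$

with a common *offset* $o$. The offset is itself available with nonnegative coefficients, as $(x_1^++x_1^-)/2$. Two kinds of register instruction can be carried out by convex steps.

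An *affine instruction* is an update $z\leftarrow Az+a$ with $\sum_h|A_{ih}|\le12$ for each $i$. The new coordinate $x_i^+$ is

$$\sum_{h:A_{ih}>0}A_{ih}x_h^++\sum_{h:A_{ih}<0}|A_{ih}|x_h^-+\Big(12-\sum_h|A_{ih}|\Big)o+a_i .$$

The new $x_i^-$ is obtained in the same way from $-A$ and $-a$. This preserves (4) with

$$o\leftarrow12\,o. \tag{5}$$

A *product instruction* takes two registers with contents $a$ and $b$ and writes into a target register the number

$$a\diamond b=\tfrac12\big(|a+b|-|a-b|\big)=\operatorname{sign}(ab)\min(|a|,|b|).$$

Let $x_a^\pm$ and $x_b^\pm$ be the coordinates of the two registers, and define

$$\begin{aligned}\mu^+&=\tfrac12\max(x_a^++x_b^+,\ x_a^-+x_b^-)=o+\tfrac12|a+b|,\\ \mu^-&=\tfrac12\max(x_a^++x_b^-,\ x_a^-+x_b^+)=o+\tfrac12|a-b|.\end{aligned}$$

The target receives the coordinates $o+2\mu^\pm-1$. Every other register $i$ receives $x_i^\pm+\mu^++\mu^--1$. Each expression is a maximum of at most four functions of the form (3). Since $\mu^+-\mu^-=a\diamond b$ and $\mu^++\mu^-=2o+\max(|a|,|b|)$, this preserves (4) with

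$$o\leftarrow3\,o+\big(\max(|a|,|b|)-1\big). \tag{6}$$

We call the term in parentheses the *charge* of the instruction.

The offset disappears when two coordinates are compared with each other. It does not disappear in a comparison with a threshold, and it depends on the whole computation. We remove it by running the same computation many times, with different signs attached to the stored bits, so that the charges cancel.

**Theorem 1.** *The threshold problem with a binary horizon is EXPTIME-complete.*

*Proof.* Exact evaluation of (2) takes exponential time. For hardness, fix a language in EXPTIME and an input word. By Lemma 2, it suffices to construct a program with $x_T(1)\ge0$ exactly when the word is accepted.

*A two-stack machine.* Take a one-tape Turing machine that decides the language within $W=2^{\mathrm{poly}}$ steps, leaves its verdict in the first cell, and then idles. A configuration is a string of $O(W)$ symbols, each encoded by a constant number of bits. Each symbol of the next configuration is a fixed function of three consecutive symbols of the current one.

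We simulate the Turing machine with two stacks of bits and a constant number of bit registers. The instructions set a register to a constant, compute a NAND, push, or pop. The simulation initializes its registers, pushes the initial configuration on the first stack, and performs $W$ rounds. In each round it pops the configuration through a window of three symbols, pushes the updated symbols on the second stack, and moves them back. At the end it reads the verdict into a register *out*.

The sequence of instructions consists of nested loops with known bounds and never branches on the data. Hence the $t$-th instruction and the stack heights at that moment can be computed in polynomial time from $t$ and the input word.

*Masked runs.* Represent true by $1$ and false by $-1$. Choose a polynomially bounded $q$ such that all stack heights are below $2^q$. For $\omega\in\{0,1\}^q$, let $\chi_\omega(u)=(-1)^{\langle\omega,u\rangle}$, where the height $u$ is read as a binary vector. Then

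$$\sum_\omega\chi_\omega(u)\chi_\omega(h)=0\qquad\text{for }u\ne h. \tag{7}$$

In run $\omega$, a stack with bits $\sigma_1,\dots,\sigma_h$, listed from the bottom, is stored in one register as

$$y=\sum_{u=1}^h4^{u-h}\chi_\omega(u)\,\sigma_u .$$

If the stack is nonempty, then $|y|>2/3$ and the sign of $y$ is $\chi_\omega(h)\sigma_h$. Table 1 translates the machine's instructions, using an auxiliary register $r$. The bit registers and the unmasked bits $\sigma_u$ evolve identically in all runs.

Table 1: Register instructions in run $\omega$.

| Machine instruction | Register instructions |
|---|---|
| set $b$ to a constant | $b\leftarrow\pm1$ |
| $c\leftarrow\mathrm{NAND}(a,b)$ | $r\leftarrow a\diamond b$; then $c\leftarrow(1-a-b-r)/2$ |
| push $b$ to height $h$ | $y\leftarrow y/4+\chi_\omega(h)\,b$ |
| pop from height $h$ into $b$ | $r\leftarrow\tfrac12$; then $r\leftarrow y\diamond r$; then $(b,y)\leftarrow(2\chi_\omega(h)\,r,\ 4y-8r)$ |

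*Cancellation.* The product in a NAND has charge $0$. The product in a pop has charge

$$|y|-1=\sum_{u<h}4^{u-h}\sigma_u\sigma_h\,\chi_\omega(u)\chi_\omega(h),$$

which sums to zero over $\omega$ by (7). Start each run with all coordinates $x_i^\pm$ equal to zero, so that its offset $o_\omega$ is zero. All runs alternate between (5) and (6) in the same order. By induction, $\sum_\omega o_\omega=0$ after any given number of instructions.

*The program.* Execute the $2^q$ runs one after another. Reserve the coordinate $x(1)$ as an accumulator that the register instructions leave unchanged. At the end of each run, one convex step adds $x^+_{\mathrm{out}}-1$ to the accumulator and resets all other coordinates to zero. Pad the runs with identity steps so that their common length is a power of two. The schedule is computable in polynomial time, and hence by a circuit that we can construct in polynomial time. Finally,

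$$x_T(1)=\sum_\omega(o_\omega+z_{\mathrm{out}}-1)=2^q(z_{\mathrm{out}}-1).$$

This is zero if the word is accepted and negative otherwise. □

## 5 Deadlines from Discount Factors

Fix rational numbers $0<\gamma<\beta\le1$. We now express a finite horizon through constraints that use only these two discount factors.

A *component* is an MDP with terminal states that every policy reaches with probability one. Let $\nu$ be the time of arrival and $e$ the terminal state reached. A *reading* of the component is a quantity $E[\lambda^\nu f(e)]$, where $\lambda\in\{\gamma,\beta\}$ and $f$ has rational values in $[-1,1]$. A *linked system* is a list of components together with rational linear inequalities in their readings. It is *solvable* if some choice of one policy per component satisfies all the inequalities.

**Lemma 3.** *Solvability of linked systems reduces to feasibility with discount factors $\gamma$ and $\beta$. If $\beta=1$, all undiscounted constraints in the reduction are chance constraints.*

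*Proof.* We first separate the two factors. For each reading with factor $\gamma$, add a component that makes a single choice between two terminal states with $f=1$ and $f=-1$. Its policy selects an arbitrary number $v\in[-1,1]$, and its readings are $\gamma v$ and $\beta v$. Require the original reading to equal $v$, using the first of these. Replace the original reading by $v$ in all other inequalities, using the second. Each inequality now involves only one factor.

Add an initial state that moves to a uniformly random component. Policies of the resulting MDP correspond to tuples of policies of the components. After rescaling, each inequality has the form $E[\lambda^\nu f(e)]\le c$ for the whole MDP, with $|f|\le1$ and $|c|\le1$. Let every terminal state be left after one step for an absorbing state.

If $\lambda<1$, charge $1+f(e)$ in each terminal state $e$ and $1$ in every other state. The inequality becomes a constraint (1) with bound $c+1/(1-\lambda)$.

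Suppose that $K$ inequalities have $\lambda=1$, with data $f_k$ and $c_k$. Let $e$ move to the $k$-th failure state with probability $(1+f_k(e))/(2K)$, and to a safe absorbing state with the remaining probability. Since termination is certain, the $k$-th inequality becomes a chance constraint with bound $(1+c_k)/(2K)$. □

Put $\rho=\gamma/\beta$, fix an integer $k\ge1$ with $\rho^k<\beta$, and let $\xi=\rho^k$. When $\beta=1$, we can take $k=1$ and $\xi=\gamma$.

For $k\le j<2k$, a *$j$-timer* is the following component. The policy first either skips the timer, which terminates it, or enters it. Once inside, it repeatedly chooses between *stop* and *continue*. Stopping leads to the terminal state *done*. Continuing keeps the timer running with probability $\rho^j/\beta<1$, and otherwise leads to the terminal state *lost*.

Let $w$ be the probability of entering. Let $\tau\in\{0,1,\dots,\infty\}$ be the number of times that the policy, having entered, would continue if the timer were never lost. The readings of the state *done* with factors $\beta$ and $\gamma$ are

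$$\beta^2\,w\,E[\rho^{j\tau}]\qquad\text{and}\qquad\gamma^2\,w\,E[\rho^{(j+1)\tau}]. \tag{8}$$

We call $wE[\rho^{j\tau}]$ the *input* of the timer and $wE[\rho^{(j+1)\tau}]$ its *output*. Skipping has the reading $\beta(1-w)$. So the input, the output and $w$ may all appear in a linked system.

A *squarer* consists of one $j$-timer for each $j=k,\dots,2k-1$. Linear equations require that they have the same $w$ and that the output of each is the input of the next. The *triple* $(w,p,q)$ of the squarer consists of this $w$, the first input and the last output.

**Lemma 4.** *For all $w\in[0,1]$ and integers $t\ge0$, taking $\tau=t$ in every timer gives the triple $(w,w\xi^t,w\xi^{2t})$. Every triple is nonnegative and satisfies $wq\ge p^2$. If $wq=p^2>0$, then $\tau$ in the first timer is almost surely a finite constant $t$, and $p=w\xi^t$.*

*Proof.* The first claim and nonnegativity follow from the definitions. If $w=0$, then $p=q=0$. Otherwise Jensen's inequality gives, in each timer,

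$$E[\rho^{(j+1)\tau}]\ge E[\rho^{j\tau}]^{(j+1)/j}.$$

The product of the exponents $(j+1)/j$ is $2$, so $q/w\ge(p/w)^2$. Equality requires equality in the first timer. By strict convexity, $\xi^\tau$ is then almost surely equal to $p/w$. □

A chain of squarers gives a lower bound of $\xi^{2^m}$ on its last input. We cannot simply state the matching upper bound, because this number has exponentially many digits. Instead, a second chain runs in the opposite direction and certifies that the first is tight.

Take squarers with triples $(w_i,p_i,q_i)$ and $(w'_i,p'_i,q'_i)$ for $i=0,\dots,m$, and impose

$$w_i=1\ \ (i\le m),\qquad p_0=\xi,\qquad p_{i+1}=q_i\ \ (i<m), \tag{9}$$

$$w'_m=2^{-m},\qquad w'_i=2p'_{i+1}\ \ (i<m), \tag{10}$$

$$2^{-m}q_m-2\xi p'_0+\sum_{i=0}^mq'_i\le0. \tag{11}$$

**Lemma 5.** *The system (9)–(11) has a solution in which every timer of the two squarers with index $i$ has $\tau=2^i$. In every solution, the first timer of the squarer $(w_m,p_m,q_m)$ has $\tau=2^m$ almost surely.*

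*Proof.* Under (9) and (10), we have $w'_iq_i=2p'_{i+1}p_{i+1}$ for $i<m$. By telescoping, the left side of (11) equals

$$\sum_{i=0}^m\big(w'_iq_i-2p'_ip_i+q'_i\big)=\sum_{i=0}^m\Big[w'_i(q_i-p_i^2)+\big(w'_ip_i^2-2p'_ip_i+q'_i\big)\Big]. \tag{12}$$

For the first claim, define the entry probabilities downward by $w'_m=2^{-m}$ and $w'_i=2w'_{i+1}\xi^{2^{i+1}}$. They lie in $[0,2^{-i}]$. With $\tau=2^i$ at index $i$, Lemma 4 shows that (9) and (10) hold and that every term of (12) is zero.

Now take any solution. By Lemma 4, $q_i\ge p_i^2$, so (9) gives $p_i>0$ for all $i$. Both terms in each bracket of (12) are nonnegative, the second because $w'_iq'_i\ge(p'_i)^2$. By (11), all of them vanish.

Suppose that $w'_i>0$. The first term gives $q_i=p_i^2$. Multiplying the second by $w'_i$ gives

$$(w'_ip_i-p'_i)^2+\big(w'_iq'_i-(p'_i)^2\big)=0,$$

so $p'_i=w'_ip_i>0$. If $i>0$, then (10) gives $w'_{i-1}>0$. Starting from $w'_m>0$, we conclude that $q_i=p_i^2$ for every $i$. Therefore $p_m=\xi^{2^m}$ and $q_m=p_m^2$, and Lemma 4 gives $\tau=2^m$. □

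We can now prove the main result.

**Theorem 2.** *For every fixed pair of rational numbers $0<\gamma<\beta\le1$, exact feasibility is EXPTIME-hard for fully observable MDPs whose constraints have discount factors in $\{\gamma,\beta\}$, where the number of constraints is part of the input. For $\beta=1$, this holds even if every undiscounted constraint is a chance constraint.*

*Proof.* Take an instance of the threshold problem with MDP $D$, terminal reward $g$ and horizon $T=2^m$. Build the linked system (9)–(11), and place $D$ inside the first timer of the squarer $(w_m,p_m,q_m)$.

Entering this timer starts $D$ in $s_0$. To continue, the policy chooses an action of $D$, and the timer is lost with the same probability as before, independently of the transition of $D$. Stopping in state $s$ leads to a terminal state $\mathrm{done}_s$. The readings (8), summed over these terminal states, keep their form, so Lemmas 4 and 5 still apply.

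Add the inequality that the reading with factor $\beta$, with $f(\mathrm{done}_s)=g(s)$ and $f=0$ elsewhere, is nonnegative. As $w_m=1$, this says

$$E\big[\xi^\tau g(s_\tau)\big]\ge0, \tag{13}$$

where $s_t$ is the state that $D$ would have after $t$ steps if the timer were never lost.

In any solution, Lemma 5 gives $\tau=T$. The policy inside the timer is then a $T$-step policy for $D$, and (13) gives $V_T(s_0)\ge0$. Conversely, if $V_T(s_0)\ge0$, take the solution from Lemma 5 and follow an optimal $T$-step policy in $D$. This satisfies (13).

The linked system has $O(m)$ components and inequalities, and all its coefficients have polynomial length. Thm. 1 and Lemma 3 complete the proof. □

In particular, no exact linear program for this problem can be constructed in polynomial time. An exact mixed-integer program constructed in polynomial time would imply NP = EXPTIME. Allowing a loss of reward does not help either.

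**Corollary 1.** *In the setting of Thm. 2, suppose that a reward function and a feasible policy are given, and that the optimal reward among exactly feasible policies is promised to be $0$ or $1$. It is EXPTIME-hard to decide which.*

*Proof.* Precede the MDP of Thm. 2 by a state with two actions, and multiply each bound by its discount factor. The action *try* earns reward $1$ and enters the old MDP at no cost. There are no other rewards.

The action *quit* meets every bound with equality. It incurs the bound of each discounted constraint as an immediate cost and moves to new absorbing states of zero cost. For each chance constraint, one of these is a failure state, entered with probability equal to the bound. This is possible because the $K$ bounds in Lemma 3 are each at most $1/K$.

Quitting is feasible. A policy that tries with positive probability is feasible exactly when its continuation is feasible in the old MDP. □

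## 6 A Single Chance Constraint

The instances above have many constraints and no strictly feasible policy. When the discount factor is part of the input, one constraint with ample slack already makes the problem hard.

Consider an MDP with rewards in $[-1,1]$, a discount factor $\gamma<1$ and one absorbing failure state. Let $R(\pi)$ be the expected discounted reward and $F(\pi)$ the failure probability. Given $\gamma$, $\theta$, $c$ and $\epsilon>0$ in binary, the *gap problem* is to distinguish two cases:

- some policy has $R\ge\theta$ and $F\le c$;
- no policy has $R\ge\theta-\epsilon$ and $F\le c+\epsilon$.

We use the following theorem of Cai and Furst (1991), which builds on Barrington (1989). For every language in PSPACE, each input word determines a number $T=2^{\mathrm{poly}}$ and maps $\phi_0,\dots,\phi_{T-1}$ from $\{1,\dots,5\}$ to itself. The map $\phi_t$ is computable in polynomial time from the word and $t$. The word is in the language exactly when applying the maps in order takes $1$ to $1$.

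**Theorem 3.** *The gap problem is PSPACE-complete. It remains hard when $c\ge1/3$ and a policy with $F=0$ is given.*

*Proof.* We first build a finite-horizon MDP $D$ with horizon $T$. Its main states are $1,\dots,5$, and $s_0=1$. The terminal reward is $0$ in state $1$ and $-1$ in the other four. The actions are the maps $\phi$ from $\{1,\dots,5\}$ to itself. With probability $1/(2T)$, action $\phi$ moves to the state given by Lemma 1 for the predicate "$t<T$ and $\phi=\phi_{T-1-t}$". Otherwise it moves from $i$ to $\phi(i)$. All terminal rewards lie in $[-1,0]$.

If the word is in the language, playing $\phi_0,\dots,\phi_{T-1}$ in the main states shows that $V_T(s_0)=0$. Otherwise, consider an optimal deterministic policy along the path that stays in the main states. This path has probability at least $1/2$. Either it ends outside state $1$, or the policy plays a wrong map somewhere on it. In both cases

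$$V_T(s_0)\le-\delta,\qquad\text{where }\delta=2^{-d}/(4T).$$

Now let $\gamma=1-1/(2T)$ and $x=\gamma^T\in[1/2,2/3]$. Modify $D$ so that every action earns $1-\gamma^2$ and then fails with probability $1-\gamma$. In each state $s$, add an action *stop* that earns $g(s)$ and leads to a safe absorbing state. Neither this state nor the failure state earns any reward. Stopping at once has $F=0$.

Let $\tau$ be the time at which a policy would stop in the absence of failure, and let $X=\gamma^\tau$. Then $F=1-E[X]$ and $R=1-E[X^2]-E[X^2|g(s_\tau)|]$. Hence

$$R-2xF=(1-x)^2-E[(X-x)^2]-E\big[X^2|g(s_\tau)|\big]. \tag{14}$$

If the word is in the language, some policy has $R=1-x^2$ and $F=1-x$.

Suppose that it is not. Extending a policy arbitrarily after it stops shows that

$$\Pr(\tau\ne T)+E\big[|g(s_T)|\,\mathbf 1_{\tau=T}\big]\ge\delta.$$

When $\tau\ne T$, we have $|X-x|\ge x(1-\gamma)\ge1/(4T)$. When $\tau=T$, we have $X^2\ge1/4$. By (14), every policy satisfies

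$$R-2xF\le(1-x)^2-\Delta,\qquad\text{where }\Delta=\delta/(16T^2). \tag{15}$$

Put $\epsilon=\Delta/7$. Repeated squaring with rounding yields, in polynomial time, rational numbers $\theta\in[1-x^2-\epsilon,\,1-x^2]$ and $c\in[1-x,\,1-x+\epsilon]$. A policy with $R\ge\theta-\epsilon$ and $F\le c+\epsilon$ would have $R-2xF\ge(1-x)^2-6\epsilon$, contradicting (15). This proves hardness.

For membership in PSPACE, define

$$G(\lambda)=\sup_\pi\big[\lambda(R(\pi)-\theta)+(1-\lambda)(c-F(\pi))\big],\qquad\lambda\in[0,1].$$

In the first case of the gap problem, $G\ge0$ everywhere. The achievable pairs $(R,F)$ form a convex set, so in the second case a separating line gives $G(\lambda)\le-\epsilon$ for some $\lambda$. The Lipschitz constant of $G$ is at most exponential in the input length. It therefore suffices to evaluate $G$ within $\epsilon/4$ on an exponentially fine grid, one point at a time.

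To do so, discard the rewards after a time $N$ with $\gamma^N/(1-\gamma)\le\epsilon/8$. An exponentially large $N$ suffices. From time $N$ on, only the minimum failure probability matters, and an ordinary linear program computes it. Backward induction through the first $N$ steps stores a counter and one value per state. Each step is nonexpansive in the maximum norm, so rounding errors only add up, and polynomially many bits suffice. □

## 7 Related Work

Feinberg and Shwartz (1995; 1999) developed the theory of constrained MDPs with several discount factors. They showed that optimal policies may need to be nonstationary but can be chosen to become stationary eventually. Chatterjee, Forejt, and Wojtczak (2013) proved that feasibility is decidable when each discounted objective has its own factor. Discounted rewards with undiscounted probability constraints were studied by Geibel and Wysotzki (2005) and Teichteil-Königsbuch (2012).

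The closest lower bound that we know is the NP-hardness result of Feinberg (2000), which restricts policies to be stationary. Our bounds allow all policies, so the set of achievable costs is convex. For unconstrained sums of discounted objectives, Bahmani et al. (2026) give a polynomial-time algorithm when the factors are reasonably spaced. Thm. 2 shows that such spacing does not help with exact constraints.

Papadimitriou and Tsitsiklis (1987) raised the complexity of MDPs with a binary horizon. Balaji et al. (2019) proved that deciding whether a given first action is optimal is EXPTIME-complete, and left the threshold problem open. We follow them in viewing value iteration as a program with maxima and sums, and in replacing subtraction by a common offset. The new step in Thm. 1 is the cancellation of this offset across masked runs.

Several other devices are borrowed. Cycles of prime length come from Stockmeyer and Meyer (1973), and the base-four encoding of stacks from Siegelmann and Sontag (1995). Feinberg (2000) used two discount factors to force a deterministic return time. Our second chain of squarers is a dual certificate for the first, in the spirit of the simulation of arithmetic circuits by semidefinite programs due to Tarasov and Vyalyi (2008).

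## 8 Conclusion

The exact linear program for constrained belief state MDPs depends essentially on having a single discount factor. With any two distinct fixed rational factors and an unrestricted number of constraints, exact feasibility is EXPTIME-hard under full observability. This includes the combination of discounted costs with chance constraints. A polynomial-time solver must therefore tolerate some violation or restrict its instances. If the discount factor is part of the input, then even with one chance constraint no solver runs in time polynomial in the input length and $\log(1/\epsilon)$, unless P = PSPACE.

We have not proved an upper bound matching Thm. 2. It would also be useful to identify structural conditions on the transitions under which exact constraints with several discount factors remain tractable.
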